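# The Entropy and the Atoms of the Likelihood Ratios of Polarized Symmetric B-DMCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information is carried by the exact value of the likelihood ratio of a synthetic channel. Start from a symmetric B-DMC with finite output alphabet that is not an erasure channel. Along almost every sequence of polarization transformations, either the likelihood ratio settles at 0 or 1 and its entropy vanishes, or its entropy is asymptotic to a positive multiple of the block length $N$. The second case has positive probability, and in it both the largest atom and the probability of a tie are $2^{-N^{1/2+o(1)}}$. Hence an approximation that keeps the strict order of the likelihood ratios needs $\Omega(N)$ bits per synthetic channel on average. For the binary symmetric channel, we also show that the limiting fraction of ties is continuous at transcendental crossover probabilities and discontinuous on a dense set of algebraic ones.

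**Index Terms.** Channel polarization, likelihood ratios, anti-concentration, min-sum approximation.

## I. Introduction

Arıkan's polar codes [1] rest on two operations that turn a binary-input discrete memoryless channel (B-DMC) $W$ into a worse channel $W^-$ and a better channel $W^+$. Suppose that $W$ is symmetric, that its output alphabet is finite, and that only zeros are sent. Then $W$ is described by the distribution $\mu$ of its likelihood ratio $W(y|1)/W(y|0)$. For independent $X_1,X_2\sim\mu$, the channels $W^-$ and $W^+$ are described by the distributions $\mu^-$ and $\mu^+$ of

$$\frac{X_1+X_2}{1+X_1X_2}\qquad\text{and}\qquad X_1X_2. \tag{1}$$

Choosing the signs by fair coin tosses gives the synthetic channels $W_n$, of block length $N=2^n$, with likelihood ratios $L_n\sim\mu_n$. The following is known.

1. The capacity $I(W_n)$ is a martingale with limit in $\{0,1\}$ [1]. The Bhattacharyya parameters of the good channels decay like $2^{-N^{1/2+o(1)}}$ [2].
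2. The tie probability $T_n=\mathbb P[L_n=1]$ is a submartingale with limit in $\{0,1\}$, as shown by Alsan [3]. We write $\tau(W)$ for the probability that this limit is 1.

Alsan also notes that the min-sum approximation merges outputs whose exact ratios differ. She proposes to separate them by an order-preserving perturbation, and wonders whether the result could still be better than the exact computation. Both the ties and this proposal raise the same question: *how often do exact likelihood ratios coincide?* We measure coincidences by the entropy $H_n=H(L_n)$ and by the largest atom $\rho_n=\max_x\mu_n(x)$.

The growth of the output alphabet is the reason that polar codes are constructed by quantization [4]. Wang and Li [5] and Jiao et al. [6] exhibit coincidences forced by symmetry, which bound the number of distinct ratios from above. Chisnevski, Tal and Shamai [7] exploit the small number of min-sum values. We know of no published result giving the order of $H_n$ or $\rho_n$ beyond the binary erasure channel (BEC). Counting values would not give these orders, since a distribution with a huge support can be almost deterministic.

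We prove that, if $W$ is not a BEC, then almost surely one of two things happens. Either $L_n$ settles at 0 or 1 and $H_n\to0$, or

$$H_n/N\to\eta>0,\qquad T_n=2^{-N^{1/2+o(1)}},\qquad \rho_n=2^{-N^{1/2+o(1)}},$$

where $\eta$ depends on $W$ and on the signs. The second case has positive probability. If all transition probabilities are positive, it includes almost all the good channels. No genericity is assumed of $W$. For the binary symmetric channel (BSC) we then characterize the crossover probabilities at which $\tau$ is discontinuous.

The proof starts from an incidence bound, in the manner of Elekes's sum–product argument [8] and with the grid partition used by Solymosi and Tardos [9]. Sum–product estimates of this kind gain a fixed factor in the exponent (see [10] for entropic versions). Linear entropy requires doubling at every step, up to summable losses. For this we pass to prime valuations, as Bourgain and Chang [11] do, and adapt Gilmer's entropy argument for union-closed families [12], in the form given by Sawin [13]. The troublesome primes are counted as in Gallagher's larger sieve [14].

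Section II contains the statements and proofs, and Section III concludes.

## II. Results

A *law* is a finitely supported distribution on $[0,\infty)$. The recursion (1) and the number $\tau$ make sense for every law. The law of a symmetric channel also satisfies

$$\mu(1/x)=x\,\mu(x),\qquad x>0, \tag{2}$$

and we call the channel a BEC if its law is supported on $\{0,1\}$.

The symbols $\mathbb P$ and $H$ refer to the channel noise, with the signs fixed. The symbol $\mathbb E$ and "a.s." refer to the signs. Logarithms are binary, $h$ is the binary entropy function, and $C$ denotes a constant that may change from line to line.

Put $S=\mu(0)$, $T=\mu(1)$, $\rho=\max_x\mu(x)$ and $\Delta=\sum_{x\ne0,1}\mu(x)\mu(1/x)$. A subscript $n$ refers to $\mu_n$. The involution

$$D(x)=\frac{1-x}{1+x}$$

turns the minus operation into multiplication. Thus 0 is absorbing for plus and 1 is absorbing for minus. Each operation is injective in one argument when the other is not absorbing. It follows that

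$$S^-=S^2,\quad S^+=2S-S^2,\quad T^-=2T-T^2,\quad T^+=T^2+\Delta, \tag{3}$$

$$\rho_{n+1}\le\max\{\rho_n,2S_n,2T_n\}\le2\rho_n. \tag{4}$$

By (3), $S_n$ is a bounded martingale and $T_n$ is a bounded submartingale. Their increments at the minus steps force both limits into $\{0,1\}$.

### Atoms under the polar transforms

We use the Kolmogorov–Rogozin inequality [15]: if $M$ i.i.d. real variables have largest atom at most $1-\alpha$, then their sum has largest atom at most $C(M\alpha)^{-1/2}$, with $C$ absolute.

**Proposition 1.** *If $\mu_0$ is not a point mass, then $\rho_n\to0$ a.s. on the event $\{S_n\to0,\ T_n\to0\}$.*

*Proof.* If $x\ne y$, then $x^2,xy,y^2$ are not all equal. So no $\mu_n$ is a point mass. On the given event, (4) then yields an $\alpha>0$ with $\rho_n\le1-\alpha$ for all $n$.

For each $m$, runs of $m$ plus signs a.s. occur infinitely often. At such a run starting from a large level $n$, condition on the $2^m$ inputs being nonzero and take logarithms. This gives

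$$\rho_{n+m}\le2^mS_n+C(2^m\alpha)^{-1/2}.$$

Hence $\liminf\rho_n=0$, and (4) turns this into a limit. ∎

Once the atoms are small, alternating the two operations makes them much smaller. Define

$$\beta=\liminf_{n\to\infty}\frac1n\log\log\frac1{\rho_n}.$$

**Proposition 2.** *Every law satisfies $\rho(\mu^{-++})\le C\rho(\mu)^{6/5}$, with $C$ absolute. Moreover, for each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that $\rho_0\le\delta(\varepsilon)$ implies $\beta>0$ with probability at least $1-\varepsilon$.*

*Proof.* Fix $c>0$ with $c\ne1$. We first show that $\mu^{-+}(c)\le C\rho^{6/5}$.

Let $m_a(x)=(x+a)/(1+ax)$ and $\iota(x)=c/x$. Then $\mu^{-+}(c)$ is the probability that $m_a(x)m_b(y)=c$, for independent $a,b,x,y\sim\mu$. The cases $a=1$ and $b=1$ contribute at most $2\rho^2$. Otherwise $(x,y)$ lies on the graph of the Möbius map

$$g_{a,b}=m_b^{-1}\circ\iota\circ m_a.$$

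If $g_{a,b}=g_{a',b'}$, then $m_{b'}m_b^{-1}=\iota\, m_{a'}m_a^{-1}\iota$. The left side fixes $\pm1$ and the right side fixes $\pm c$. A Möbius map with four fixed points is the identity, so $(a,b)=(a',b')$. Each map $g$ therefore has probability at most $\rho^2$.

Put $r=\rho^{-4/5}$. Split $[0,\infty)$ into at most $2r$ intervals of mass at most $2/r$, and form the product grid. A graph has at most two monotone pieces, so it meets at most $8r$ cells. Let $w_R(g)$ be the $\mu\times\mu$ mass of the graph of $g$ in the cell $R$. The cells with $w_R(g)\le6\rho^2$ contribute at most $48r\rho^2$. Let $F(g)$ be the contribution of the other cells.

In each of those cells, the ordered triples of points of the graph that contain a repetition have mass at most $3\rho^2w_R^2\le w_R^3/2$. So $w_R^3$ is at most twice the mass of the triples of distinct points. Three distinct points lie on at most one Möbius graph. By Hölder's inequality,

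$$\sum_g\mathbb P[g]\,F(g)^3\le(8r)^2\cdot2\rho^2\sum_R(\mu\times\mu)(R)^3\le C\rho^2r^{-2}.$$

Therefore $\mu^{-+}(c)\le C(r\rho^2+\rho^{2/3}r^{-2/3})\le C\rho^{6/5}$.

We also have $\mu^{-+}(1)\le4\rho$ and $\mu^{-++}(0)\le4\rho^2$. By Cauchy–Schwarz, every positive atom of $\mu^{-++}$ has mass at most

$$\sum_{x>0}\mu^{-+}(x)^2\le16\rho^2+C\rho^{6/5}.$$

This proves the first claim.

For the second, cut the signs into blocks of three. As long as $\log(1/\rho)$ exceeds an absolute constant, the block $-++$ multiplies it by at least $1.1$. By (4), any other block multiplies it by at least $0.99$. Since $1.1\cdot0.99^7>1$, the partial products of these i.i.d. factors a.s. grow exponentially and have a positive infimum. If $\rho_0$ is small enough, then with probability at least $1-\varepsilon$ the quantity $\log(1/\rho)$ never falls to the constant and grows exponentially. ∎

### Entropy under the polar transforms

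Since $H_{n+1}\le2H_n$, the ratios $H_n/2^n$ decrease to a limit $\eta\ge0$. To bound $\eta$ from below we need a version of Gilmer's inequality for sums of sparse integer vectors.

**Proposition 3.** *Let $V,V'$ be i.i.d. random vectors in $\mathbb Z^d$ taking finitely many values. If $\mathbb P[V_i\ne0]\le u\le2^{-8}$ for all $i$, then, with $C$ absolute,*

$$H(V+V')\ge\Big(2-\frac{C}{\log(1/u)}\Big)H(V).$$

*Proof.* Put $\delta=\sqrt u$. Call a distribution on $\mathbb Z$ *sparse* if it has mass at most $\delta$ outside 0.

Let $X_1,X_2$ be independent and sparse, with $\pi_j=\mathbb P[X_j\ne0]$. To recover $X_1$ from the sum, first reveal whether both variables are nonzero. If they are, reveal $X_1$. If they are not, one bit suffices, and it is needed only when the sum is nonzero. Thus

$$H(X_1\mid X_1+X_2)\le h(\pi_1\pi_2)+\pi_2H(X_1)+\pi_1+\pi_2.$$

Now $h(\pi_1\pi_2)\le2\sqrt{\pi_1\pi_2}\le\pi_1+\pi_2$ and $H(X_j)\ge\pi_j\log(1/\delta)$. With $\gamma=\delta+2/\log(1/\delta)<1$, we obtain

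$$H(X_1+X_2)\ge(1-\gamma)\big(H(X_1)+H(X_2)\big).$$

Convolution never decreases entropy. Hence, for arbitrary distributions $P,P'$,

$$H(P*P')\ge(1-\gamma)\big(H(P)\mathbf 1\{P'\text{ sparse}\}+H(P')\mathbf 1\{P\text{ sparse}\}\big).$$

Apply this to the conditional distributions of $V_i$ given $V_{<i}$ and of $V'_i$ given $V'_{<i}$. These are i.i.d., and by Markov's inequality each is sparse with probability at least $1-\delta$. The chain rule gives

$$H(V+V')\ge\sum_iH(V_i+V'_i\mid V_{<i},V'_{<i})\ge2(1-\gamma)(1-\delta)H(V).\qquad∎$$

Call a sign sequence *regular* if the proportion of plus signs tends to $1/2$ and, for all large $n$, no run among the first $n$ signs is longer than $3\log n$. Almost every sequence is regular, by the strong law and the Borel–Cantelli lemma.

We recall three standard facts about the logarithmic Weil height $\operatorname{ht}$ on a fixed number field $K$ [16]. Here $v_{\mathfrak p}$ is the valuation at a prime ideal $\mathfrak p$.

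* We have $\operatorname{ht}(xy^{\pm1})\le\operatorname{ht}(x)+\operatorname{ht}(y)$, $\operatorname{ht}(x-y)\le\operatorname{ht}(x)+\operatorname{ht}(y)+1$ and $\operatorname{ht}(D(x))\le\operatorname{ht}(x)+1$.
* For $x\ne0$, we have $\sum_{\mathfrak p}|v_{\mathfrak p}(x)|\le C_K\operatorname{ht}(x)$.
* By Dirichlet's unit theorem, the number of units of height at most $t$ grows at most polynomially in $t$.

**Proposition 4.** *Suppose that the atoms of $\mu_0$ are algebraic numbers, the signs are regular, and $\beta>0$. Then $\eta>0$.*

*Proof.* Let $K$ be the field generated by the atoms of $\mu_0$. Constants may now depend on $\mu_0$. By induction, the atoms of $\mu_i$ and their images under $D$ have height at most $C2^i$. Take $n$ large, and put $k=\lceil\sqrt n\rceil$ and $M=n^3$.

*Step 1: one prime.* Fix $\mathfrak p\nmid2$, and reduce the elements of $K$ to $\mathbb F_{\mathfrak p}\cup\{\infty\}$. Call a residue *ordinary* if it is not $0,\infty,1$ or $-1$. Reduction commutes with $D$, which exchanges $\{0,\infty\}$ with $\{1,-1\}$ and permutes the ordinary residues.

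Let $s_i$ and $t_i$ be the probabilities that the residue of $L_i$ lies in $\{0,\infty\}$ and in $\{1,-1\}$, respectively. Let $a_i$ be the $\ell^2$ norm of its distribution restricted to the ordinary residues. At a plus step,

$$s_{i+1}\le2s_i,\qquad t_{i+1}\le s_i^2+t_i^2+2a_i^2,\qquad a_{i+1}\le s_i^2+a_i+t_ia_i. \tag{5}$$

The first bound is a union bound. For the second, a product has residue $\pm1$ only if both residues lie in $\{0,\infty\}$, both lie in $\{1,-1\}$, or both are ordinary. The last case is bounded by Cauchy–Schwarz.

For the third bound, an ordinary residue can arise in three ways:

* both residues lie in $\{0,\infty\}$, which has total mass $s_i^2$;
* the first is finite and nonzero, and the second is ordinary;
* the first is ordinary and the second is $\pm1$.

The last two cases give mixtures of multiplicative translates of the ordinary part, of norms at most $a_i$ and $t_ia_i$. At a minus step, (5) holds with $s$ and $t$ exchanged.

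Let $c_{\mathfrak p}$ be the probability that two independent copies of $L_k$ have the same residue. Put $\varepsilon=\sqrt{2c_{\mathfrak p}}$, so that $a_k,s_k,t_k\le\varepsilon$. Suppose first that $10nM^2\varepsilon\le1$. We claim that

$$a_i\le2\varepsilon,\qquad s_i,t_i\le M\varepsilon\qquad(k\le i\le n).$$

Indeed, while these bounds hold, each step adds at most $3M^2\varepsilon^2\le\varepsilon/n$ to $a_i$. Each plus step leaves $t$ at most $10M^2\varepsilon^2\le\varepsilon$, and a run of minus steps multiplies $t$ by at most $M$. The same applies to $s$ with the signs exchanged. The claim follows by induction.

Both signs occur between levels $k$ and $n$, so the same argument gives $s_n,t_n\le10M^3\varepsilon^2$. If instead $10nM^2\varepsilon>1$, then trivially $s_n,t_n\le100n^2M^4\varepsilon^2$. In both cases,

$$s_n,t_n\le200\,n^{14}c_{\mathfrak p}. \tag{6}$$

*Step 2: all primes.* We have $c_{\mathfrak p}\le\rho_k+c'_{\mathfrak p}$, where $c'_{\mathfrak p}$ is the probability that the two copies are distinct and have the same residue. Distinct atoms $x,x'$ have the same residue only if $v_{\mathfrak p}(x-x')>0$ or $v_{\mathfrak p}(x)<0$. This happens for at most $C2^k$ primes, so

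$$\sum_{\mathfrak p}c'_{\mathfrak p}\le C2^k. \tag{7}$$

Let $Y$ be $L_n$ if the next sign is plus and $D(L_n)$ if it is minus, in both cases conditioned to be nonzero. Put

$$\pi_{\mathfrak p}=\mathbb P[v_{\mathfrak p}(Y)\ne0],\qquad\mathcal E=\{\mathfrak p:\pi_{\mathfrak p}>2^{-n^2}\}.$$

By (6), $\pi_{\mathfrak p}\le400n^{14}(\rho_k+c'_{\mathfrak p})$ for $\mathfrak p\nmid2$. Since $\beta>0$, we have $\rho_k\le2^{-n^3}$ for large $n$. Thus every such prime in $\mathcal E$ satisfies $\pi_{\mathfrak p}\le800n^{14}c'_{\mathfrak p}$. Using (7), and adding the boundedly many primes that divide 2, we get

$$\sum_{\mathfrak p\in\mathcal E}\pi_{\mathfrak p}\le Cn^{14}2^k.$$

*Step 3: doubling.* Each valuation of $Y$ takes at most $C2^n$ values. So for $\mathfrak p\in\mathcal E$,

$$H(v_{\mathfrak p}(Y))\le h(\pi_{\mathfrak p})+\pi_{\mathfrak p}\log(C2^n)\le Cn^2\pi_{\mathfrak p}.$$

All the valuations together determine $Y$ up to a unit of height at most $C2^n$, which costs $O(n)$ bits. Let $V=(v_{\mathfrak p}(Y))_{\mathfrak p\notin\mathcal E}$. Only finitely many of its coordinates are not identically zero, and

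$$H_n\le1+H(Y)\le H(V)+Cn^{16}2^k.$$

Valuations add under multiplication. Condition on both inputs of the next step being non-absorbing, and apply Proposition 3 with $u=2^{-n^2}$:

$$H_{n+1}\ge(1-\rho_n)^2H(V+V')\ge(2-Cn^{-2})\big(H_n-Cn^{16}2^k\big).$$

Finally, $H_n\ge\log(1/\rho_n)\ge2^{\beta n/2}$ for large $n$, while $k=\lceil\sqrt n\rceil$. Hence $H_{n+1}\ge2(1-Cn^{-2})H_n$ for all large $n$. The losses are summable, so $\eta>0$. ∎

### The rate of decay of the atoms

We now use the entropy bound to improve the exponent $\beta$. Suppose that nonnegative numbers satisfy $x_{i+1}\le c\max\{x_i^{e_i},y_i\}$ for $j\le i<n$, where $c\ge1$ and $e_i\in\{1,2\}$. Induction on $c^{n-i}x_i$ gives

$$x_n\le\max\Big\{(c^nx_j)^{e_j\cdots e_{n-1}},\ \max_{j\le i<n}(c^ny_i)^{e_{i+1}\cdots e_{n-1}}\Big\}. \tag{8}$$

Write $\langle\gamma\rangle$ for a bound of the form $2^{-2^{\gamma n-o(n)}}$. We will need the following pathwise form of the Arıkan–Telatar bound [2]. Suppose that the signs are regular, $x_n\to0$, one sign gives $x_{n+1}\le x_n^2$, and the other gives $x_{n+1}\le2x_n$. Then

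$$x_n\le\langle1/2\rangle. \tag{9}$$

Indeed, $x_n^{1/n}\to0$, so for any fixed $\varepsilon>0$ and $j=\lfloor\varepsilon n\rfloor$ we eventually have $2^nx_j\le1/2$. Now apply (8).

**Proposition 5.** *For any law and any signs, $-2^{-n}\log\mu_n(L_n)\to\eta$ in $\mathbb P$-probability. If the signs are regular, $\beta>0$ and $\eta>0$, then $\beta\ge1/2$.*

*Proof.* Put $J_n=-2^{-n}\log\mu_n(L_n)$. Since $L_n$ is a function of $2^{n-k}$ independent copies of $L_k$, the variable $J_n$ is at most the average of the corresponding copies of $J_k$. Let $n\to\infty$ and then $k\to\infty$. The law of large numbers shows that the positive part of $J_n-\eta$ tends to zero in mean. The mean of $J_n$ tends to $\eta$, so the first claim follows.

For the second, suppose that $0<\beta<1/2$. Put $\theta=1/2+\beta$, $k=\lfloor n/2\rfloor$ and $j=\lfloor\theta n\rfloor$.

In the binary tree that computes $L_n$, *mark* a node at level $k$ if its value $x$ has $\mu_k(x)\le2^{-\eta2^{k-1}}$. Mark a node at a higher level if one input is marked and the other is not absorbing. Let $u_i$ be the probability that a node at level $i$ is unmarked. By the first claim, $u_k\le1/4$ for large $n$.

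Each operation is injective in the marked input once the other input is fixed and non-absorbing. By induction, the probability that a node at level $i$ is marked and takes a given value is therefore at most

$$\lambda_i=2^{i-k}\,2^{-\eta2^{k-1}}\le\langle1/2\rangle.$$

Consequently $\rho_i\le w_i:=u_i+\lambda_i$. The marking rule also gives

$$u_{i+1}\le u_i^2+2S_i\quad\text{(plus)},\qquad u_{i+1}\le u_i^2+2T_i\quad\text{(minus)}. \tag{10}$$

*From level $k$ to level $j$.* For either sign, (10) implies $2u_{i+1}\le\max\{(2u_i)^2,8\rho_i\}$. By (8) with $c=1$,

$$2u_j\le\max\Big\{2^{-2^{j-k}},\ \max_{k\le i<j}(8\rho_i)^{2^{j-i-1}}\Big\}\le\langle\beta\theta\rangle.$$

Here we used $j-k=\beta n+O(1)$ and $\beta i+j-i\ge\beta j$. So $w_j\le\langle\beta\theta\rangle$.

*From level $j$ to level $n$.* Since $T_i\le w_i$, (10) gives $w_{i+1}\le4w_i$ at a minus step. At a plus step it gives $w_{i+1}\le5\max\{w_i^2,S_i,\lambda_i\}$.

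There are $(n-i)/2+o(n)$ plus signs between levels $i$ and $n$, uniformly in $i$. By (3) and (9), $S_i\le2^{-2^{i/2-o(n)}}$. Hence the terms of (8) that come from $S_i$ and $\lambda_i$ are at most $\langle1/2\rangle$, and

$$\rho_n\le w_n\le\big\langle\beta\theta+(1-\theta)/2\big\rangle.$$

This exponent exceeds $\beta$, which contradicts the definition of $\beta$. ∎

We can now state the main result.

**Theorem 1.** *Let $W$ be a symmetric B-DMC with finite output alphabet that is not a BEC. Almost surely, exactly one of the following holds.*

*(a) Either $S_n\to1$ or $T_n\to1$, and $H_n\to0$.*

*(b) The limit $\eta=\lim H_n/N$ is positive, $-N^{-1}\log\mu_n(L_n)\to\eta$ in $\mathbb P$-probability, and*

$$T_n=2^{-N^{1/2+o(1)}},\qquad\rho_n=2^{-N^{1/2+o(1)}}.$$

*Case (b) has probability $1-\tau(W)-S_0\ge I(W)-S_0>0$. If all transition probabilities are positive, then (b) holds a.s. on $\{I(W_n)\to1\}$.*

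*Proof.* If $S_n\to1$ or $T_n\to1$, apply (9) to $x_n=1-S_n$ or $x_n=1-T_n$. Since $L_n$ takes at most $2^{CN}$ values, $H_n\le h(x_n)+CNx_n\to0$.

Otherwise $\rho_n\to0$ a.s. by Proposition 1, which applies because (2) excludes a point mass outside $\{0,1\}$. Fix $\varepsilon>0$ and restart the process at the first time that $\rho_n\le\delta(\varepsilon)$. The later signs are again fair and independent, and a finite shift of the index does not affect (b). Let $x_1,\dots,x_r$ be the atoms at that time.

We replace these atoms by algebraic ones. The ideal of rational polynomials vanishing at $x=(x_1,\dots,x_r)$ is finitely generated. By Tarski's transfer principle [17], a finite system of rational polynomial equations and inequalities that has a real solution has a real algebraic one. So there are distinct nonnegative algebraic numbers $x'_1,\dots,x'_r$ satisfying every rational polynomial relation that $x$ satisfies. Let $L'_n$ be computed from the same inputs as $L_n$, with each $x_i$ replaced by $x'_i$.

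Every choice of inputs yields a rational expression in $x$ whose denominator has nonnegative coefficients and constant term 1. Two such expressions that agree at $x$ therefore agree at $x'$. Thus $L'_n$ is a function of $L_n$. Its entropy is no larger and its largest atom is no smaller.

The two initial laws have the same weights. By Propositions 2 and 4, with probability at least $1-\varepsilon$ the algebraic process has $\beta>0$ and $\eta>0$. The same then holds for the original process. As $\varepsilon$ is arbitrary, it holds a.s. on $\{\rho_n\to0\}$. Proposition 5 now gives the convergence in probability and $T_n\le\rho_n\le\langle1/2\rangle$.

For the matching lower bound, (2) shows that $T_n>0$ after the first plus step. Afterwards $T^-\ge T$ and $T^+\ge T^2$, so $T_n\ge2^{-N^{1/2+o(1)}}$.

The disjoint events $\{S_n\to1\}$ and $\{T_n\to1\}$ have probabilities $S_0$ and $\tau(W)$. We also have

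$$I(W)=\sum_x\mu_0(x)\Big(1-h\Big(\frac{x}{1+x}\Big)\Big).$$

This gives $I(W)>S_0$ and, applied to $W_n$, it gives $T_n\le1-I(W_n)$. Hence $\tau(W)\le1-I(W)$. The last claim follows because positive transition probabilities give $S_n=0$ for all $n$. ∎

### The fraction of ties revisited

The orders of growth in Theorem 1 do not depend on the arithmetic of the channel. The probabilities of its two cases do. Write $\tau(p)$ for the value of $\tau$ at the BSC with crossover probability $p\in(0,1/2]$. Its law gives weights $1-p$ and $p$ to $z_p=p/(1-p)$ and $1/z_p$.

Running (1) on an indeterminate $z$ and on $1/z$ produces rational functions, which we call *formal ratios*. Call $p$ *exceptional* if some formal ratio $f\not\equiv1$ has $f(z_p)=1$. Exceptional values are algebraic. They are analogous to the parameters with exact overlaps in the theory of Bernoulli convolutions.

**Proposition 6.** *There is a sequence $\varepsilon_n\to0$ such that $0\le\tau(W)-\mathbb ET_n\le\varepsilon_n$ for every symmetric B-DMC $W$ with finite output alphabet.*

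*Proof.* Let $Q=\mathbb P[L<1]-\mathbb P[L>1]$. By [3, Proposition 4], $Q^-=Q^2$ and $Q^+\le2Q-Q^2$. Put

$$\Phi=\Delta+T^2(1-T)^2+Q^2(1-Q)^2.$$

The expected squared increments of a $[0,1]$-valued submartingale sum to at most 1. Apply this to $T_n$ and $1-Q_n$, and note that $\sum_n\mathbb E\Delta_n\le2$ by (3). We get $\sum_n\mathbb E\Phi_n\le6$.

If $\Phi$ is small, then $\tau-T$ is uniformly small. There are three cases.

* If $T$ is near 1, this is immediate.
* If $Q$ is near 1, then $\tau\le1-I\le h((1-Q)/2)$ by Fano's inequality.
* Otherwise $T$, $Q$ and $\Delta$ are all small. By (2), $Q=\sum_x\mu(x)|D(x)|$ and $T^+=\sum_xx\mu(x)^2$. Treating $x<1/3$ and $x\ge1/3$ separately gives $\rho\le\max\{2Q,\sqrt{3T^+}\}$. So $\tau$ is small by Proposition 2.

Thus for each $\varepsilon>0$ there is $C_\varepsilon$ with $\tau-T\le\varepsilon+C_\varepsilon\Phi$ for all channels. The sequence $\mathbb E[\tau(W_n)-T_n]=\tau(W)-\mathbb ET_n$ is nonnegative and nonincreasing. It is therefore at most $\varepsilon+6C_\varepsilon/n$. ∎

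**Theorem 2.** *There is a continuous function $\tau^\circ$ on $(0,1/2]$ such that, for every $p$,*

$$\lim_{p'\to p,\ p'\ne p}\tau(p')=\tau^\circ(p)\le\tau(p).$$

*The inequality is strict if and only if $p$ is exceptional, and the exceptional values are dense.*

*Proof.* Fix a transcendental $\zeta>0$, and identify a formal ratio $f$ with $f(\zeta)$. Let $\tau^\circ(p)$ and $T_n^\circ$ refer to the law with weights $1-p$ and $p$ at $\zeta$ and $1/\zeta$. For each finite word of signs, $T_n^\circ$ is a polynomial in $p$. Moreover $T_n\ge T_n^\circ$, with equality outside a finite set of exceptional $p$. In particular $\tau\ge\tau^\circ$, with equality at non-exceptional $p$.

*Continuity.* For $m\ge n$, Proposition 6 gives $0\le\mathbb ET_m^\circ-\mathbb ET_n^\circ\le\varepsilon_n$ at transcendental $p$, and hence at all $p$. So $\tau^\circ$ is a uniform limit of polynomials. For each $n$ we also have $\tau-\tau^\circ\le\varepsilon_n$ outside a finite set. This proves the stated limit.

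*Strictness.* Suppose that $f\not\equiv1$ and $f(z_p)=1$. Let $\nu$ be the formal law at a word that produces $f$. The identity $\nu(1/g)=g(z_p)\nu(g)$ holds for transcendental $p$ by (2), and for all $p$ by continuity. So the distribution proportional to $\sqrt{g(z_p)}\,\nu(g)$ is symmetric on a free abelian group. This tilting commutes with multiplicative convolution.

By the local limit theorem [18, §7], if a symmetric distribution $\sigma$ on $\mathbb Z^d$ has finite support that contains 0 and generates $\mathbb Z^d$, then $\sigma^{*M}(x)/\sigma^{*M}(0)\to1$ for each $x$. Apply this to the convolution square of the tilted distribution, whose support contains $1$ and $f^2$. Since $f(z_p)=1$, for every $i$ we obtain

$$\nu^{*M}(f^{2i})/\nu^{*M}(1)\to1\qquad\text{as }M=2^m\to\infty.$$

Also $t=\nu^{*M}(1)\to0$, by the Kolmogorov–Rogozin inequality.

Given $J\ge2$, append enough plus signs that $t\le1/J$ and each of $f^2,f^4,\dots,f^{2J}$ has mass at least $t/2$. Then append $b$ minus signs, where $1\le2^bt\sqrt J<2$.

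In the true channel, a tie occurs whenever one of the $2^b$ inputs is some $f^{2i}$. So $T\ge1-e^{-\sqrt J/2}$ at this word. In the formal process, $T^\circ\le2/\sqrt J$. Given no formal tie, $\log|D|$ of the output is a sum of $2^b$ i.i.d. terms. Their largest atom is at most $1-(J-1)t/2$, since the numbers $|D(f(\zeta)^{2i})|$ are distinct. By Kolmogorov–Rogozin, the formal law has $\rho=O(J^{-1/4})$.

For large $J$, Proposition 2 therefore gives $\tau>1/2>\tau^\circ$ at this word. At every word $\tau\ge\tau^\circ$. Averaging over the words of this length yields $\tau(p)>\tau^\circ(p)$.

*Density.* Let $f=2z^2/(1+z^4)$ and $g=2z^4/(1+z^8)$. The word $++-$ produces $1$, $f$ and $1/g$. Further plus signs produce $f^ag^{-b}$ for all positive integers $a,b$. The function $\log g/\log f$ is positive and analytic on $(0,1)$, with limits 2 and 4 at the ends. It is thus nonconstant, and takes rational values $a/b$ on a dense set. Each such point gives an exceptional $p$. ∎

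It is argued in [3] that the limit $Q_\infty=T_\infty=0$ cannot occur. That would make $\tau(p)$ equal to the continuous function $h(p)$, so Theorem 2 shows that this limit does occur for some BSCs. The results of [3] used above do not depend on that argument.

### Order-preserving approximations

Under the min-sum rule, a finite log-likelihood ratio is an integer combination of the finitely many initial ones, with coefficients at most $N$ in absolute value. Its entropy is therefore $O(\log N)$. The modification proposed in [3] asks for statistics $\tilde L_n$ of the channel outputs such that

$$L_n(\mathbf y)<L_n(\mathbf y')\ \Longrightarrow\ \tilde L_n(\mathbf y)<\tilde L_n(\mathbf y'). \tag{11}$$

**Corollary 1.** *Let $W$ be as in Theorem 1. There is $c(W)>0$ such that, for every $n$, any statistics satisfying (11) have entropy at least $c(W)N$ on average over the $N$ synthetic channels.*

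*Proof.* By (11), $\tilde L_n$ determines $L_n$. Hence $\mathbb EH(\tilde L_n)\ge\mathbb EH_n\ge N\,\mathbb E\eta$, and $\mathbb E\eta>0$ by Theorem 1. ∎

Up to a constant factor, storing one such statistic costs as much as storing the whole received word. The corollary does not apply to approximations that preserve only the decisions.

## III. Conclusions

For a symmetric B-DMC with finite output alphabet that is not a BEC, the entropy of the likelihood ratio polarizes: almost surely it either vanishes or grows linearly in $N$. In the second case a typical value has probability $2^{-(\eta+o(1))N}$, while the most likely value has probability $2^{-N^{1/2+o(1)}}$. The proof gives no numerical value for $\eta$, and its constants depend on a number field attached to the channel. We do not know whether $\mathbb E\eta$ for the BSC has the same pattern of discontinuities as $\tau$.
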